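# Finding shallow equivalent decision trees is PSPACE-hard

Claude

*Autonomous unpublished manuscript*

## Abstract

The depth of a decision tree is the number of tests it makes in the worst case. Zantema and Bodlaender showed that minimizing the size of a given tree, without changing its function, is NP-complete.

We show that minimizing the depth is PSPACE-complete, and we determine almost exactly how well the minimum can be approximated. For a tree with $N$ leaves, a factor $\log N$ can be achieved in polynomial time. Every constant factor is PSPACE-hard, and a factor $(\log N)^{1-\varepsilon}$ cannot be achieved in polynomial time unless all of PSPACE can be solved in quasi-polynomial time.

PSPACE-hardness of the exact problem was previously known when the function is given by an arbitrary circuit.

## 1 Introduction

A decision tree evaluates a function by testing attributes one at a time, each test being chosen according to the earlier answers. It has two basic costs:

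- its *size*, which measures the memory needed to store it;
- its *depth*, which is the largest number of tests made on any input.

Trees computing the same function are called *equivalent*, and their costs may differ. For example, in the notation of Section 2, the tree $y(z(1,x(1,0)),z(x(0,1),0))$ of depth three is equivalent to the tree $x(y(1,0),z(1,0))$ of depth two.

Zantema and Bodlaender [22] asked how hard it is to find the most efficient tree equivalent to a given one. Measuring efficiency by size, they proved NP-completeness and raised the question of approximation. Sieling [19] ruled out every constant ratio unless P = NP, and Koch, Strassle and Tan [11] extended this to learning with queries. Exact methods for small trees are studied in [14].

Here we treat both questions, exact and approximate, for depth. This is the relevant cost when tests are expensive, and its minimum is the deterministic query complexity of the function. We prove that the following problem is PSPACE-complete:

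> Given a decision tree $T$ and an integer $k$, is some tree of depth at most $k$ equivalent to $T$?

It stays PSPACE-hard to approximate the minimal depth within any constant factor. With a quasi-polynomial reduction the factor becomes $(\log N)^{1-\varepsilon}$, where $N$ is the number of leaves of $T$. The exponent is optimal, because a classical argument leads to a polynomial time algorithm with ratio $\log N$.

The representation of the function matters. From a truth table the minimal depth can be computed in polynomial time [1]. For a training set the problem is in NP, since a consistent tree can be pruned until every leaf is reached by an example. For a circuit it is PSPACE-complete, as shown by Loff and Milovanov [12]; this is the closest earlier result. For circuits, however, it is already hard to tell whether the function is constant. For decision trees, testing equivalence and counting solutions take polynomial time. Also related is Chan's work on pebble games [5], which gives PSPACE-completeness of resolution depth. There the tree solves a search problem with many permitted answers.

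Our reduction turns a quantified Boolean formula into a disjunction of $q$ mutually exclusive alternatives. A small tree can eliminate them one at a time, using about $M$ tests for each, and then check the survivor. If the formula is false, no tree does much better. If it is true, a tree can first play the quantifier game against a table stored in the input. The outcome tells it how to eliminate each alternative with only $O(M/q)$ tests. The small tree never has to play this game. It merely checks a short objection to the outcome, supplied by the input.

Several ingredients have earlier sources. An all-zero group of attributes that points to a one in every other group comes from Göös, Pitassi and Watson [10]. Hiding a certificate in the input resembles the cheat sheets of [2]. Encoding choices by sets and decoding short lists follows [13, 21], and our curves are the designs of [15]. Probabilistic checking was first used to prove PSPACE-hardness of approximation by Condon, Feigenbaum, Lund and Shor [6].

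Section 2 fixes notation and states the two results on probabilistically checkable proofs that we use. Section 3 contains the algorithm and the reduction, and Section 4 discusses consequences.

## 2 Basic definitions

All attributes are binary, and an *instance* gives a value to each of them. As in [22], a *decision tree* is a leaf $0$ or $1$, or an expression $x(T_1,T_0)$ that tests attribute $x$ and continues with $T_b$ if the answer is $b$. Its *depth* is the largest number of tests on a path from the root to a leaf. We write $\mathsf{mindepth}(f)$ for the least depth of a tree computing $f$, and $\deg(f)$ for the degree of the multilinear real polynomial representing $f$. Constant functions have degree $0$. Logarithms have base two.

An algorithm has *ratio* $r(N)$ if, given a tree with $N\ge2$ leaves computing $f$, it outputs a number between $\mathsf{mindepth}(f)$ and $r(N)\cdot\mathsf{mindepth}(f)$.

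A *game* consists of a bipartite multigraph with edge set $E$, a finite set $\Sigma$ of labels, and a relation $R_e\subseteq\Sigma^2$ for each edge. In an edge $e=(u,v)$ the vertex $u$ is on the left. A labelling $(\sigma_v)$ of the vertices *satisfies* $e$ if $(\sigma_u,\sigma_v)\in R_e$. The *value* of the game is the largest fraction of edges satisfied by a labelling.

In a *projection game*, for all $e$ and $\sigma$ there is at most one $\sigma'$ with $(\sigma,\sigma')\in R_e$. The *$h$-fold product* of a game has $h$-tuples as its left vertices, right vertices, edges and labels, and its relations are required to hold in every coordinate.

We use the following two theorems.

**Assignment testers** [3, 8, 7]. There are constants $\kappa$ and $\gamma>0$ and a polynomial time algorithm that transforms a Boolean circuit into a non-empty list of constraints. Each constraint involves at most $\kappa$ Boolean variables, taken from the inputs of the circuit and new auxiliary variables. Every accepted input extends to an assignment satisfying all constraints. If an input differs from every accepted input in at least $1/16$ of its bits, then each extension violates at least a fraction $\gamma$ of the constraints.

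**Parallel repetition** [18, 17], in the form given in [9]. If a projection game has value at most $\eta<1$, then its $h$-fold product has value at most $\bigl(2\sqrt\eta/(1+\eta)\bigr)^{h/2}$.

## 3 The main result

We start with the algorithm. The inequality below uses the argument of Nisan and Smolensky on monomials of maximal degree, see [4].

**Lemma 1** *Let $f$ be computed by a decision tree $T$ with $N\geq 2$ leaves. Then*
$$\deg(f)\le\mathsf{mindepth}(f)\le\deg(f)\cdot\lfloor\log N\rfloor,$$
*and $\deg(f)$ can be computed from $T$ in polynomial time.*

**Proof:** We may assume that no path tests an attribute twice. The first inequality follows by taking an optimal tree and writing $f$ as the sum of the indicator functions of its $1$-leaves.

For the second, let $f$ be non-constant. Some leaf of $T$ has depth at most $\lfloor\log N\rfloor$. Let $P$ be the set of attributes on its path. Every monomial of maximal degree contains an attribute of $P$. Otherwise it would survive the substitution of the values along this path, which makes $f$ constant. So after testing all of $P$, whatever the answers, the remaining function has smaller degree. It still has a tree with at most $N$ leaves, and induction applies.

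To compute the degree, choose an instance $s$ uniformly, and obtain $s'$ by flipping each attribute independently with probability $(1-\rho)/2$. In terms of Fourier coefficients [16, Chapter 2],
$$\Pr[f(s)=f(s')=1]=\sum_S\hat f(S)^2\rho^{\#S},$$
which is a polynomial in $\rho$ of degree $\deg(f)$. The left side is a sum over ordered pairs of $1$-leaves of $T$. The term of a pair has a factor $1/2$ for each attribute on exactly one of the two paths. For each attribute on both paths it has a factor $(1+\rho)/4$ if the values agree and $(1-\rho)/4$ if they differ. This sum can be expanded in polynomial time. □

The rest of the section is devoted to the reduction. The following count is needed twice.

**Lemma 2** *Consider a family of sets any two of which share at most $a$ elements. Let $\ell,b$ be positive integers with $\ell a\le b$. If $\#Z<\ell b/2$, then fewer than $\ell$ of the sets have $b$ or more elements in $Z$.*

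**Proof:** From $\ell$ such sets we would get $\#Z\ge\ell b-a\ell(\ell-1)/2\ge\ell b/2$. □

Fix powers of two $q$ and $m$ with $64\le q\le m$, and a formula
$$\Phi=\exists y_1\forall x_1\cdots\exists y_m\forall x_m\ \varphi,$$
where $\varphi$ is quantifier-free and has length at most $m$. The parameter $q$ will determine the gap.

We first turn $\Phi$ into a problem about inspecting a table. Let $F$ be the field with $Q=m^4$ elements. A *cell* is an element of $F^2$. A *word* is a string of $\log m$ bits, and we identify the $m$ words with the numbers $1,\dots,m$. A *table* assigns a word to every cell, and a *claim* is a pair of a cell and a word. Majorities of words are taken bitwise, with ties giving $0$.

A *history* is either a bit string $y_1x_1\cdots y_r$ with $1\le r\le m$, or a complete *play* $y_1x_1\cdots y_mx_m$. The *curve* of a history $\tau=\tau_1\cdots\tau_l$ is
$$C_\tau=\Bigl\{\Bigl(a,\ a^l+\sum_{i=1}^l\tau_ia^{i-1}\Bigr)\ \Big|\ a\in F\Bigr\}.$$
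Different histories give different polynomials, so their curves share at most $2m$ cells.

A *record* is a sequence $(\omega_a)_{a\in F}$ of *symbols*. The symbol $\omega_a$ is an ordered pair of claims about cells with first coordinate $a$. A record is *winning* if there are a play $p=y_1x_1\cdots y_mx_m$ satisfying $\varphi$ and a number $r$ such that

- the first claims concern the cells of $C_p$, and the majority of their words is $r$;
- the second claims concern the cells of $C_\tau$ for $\tau=y_1x_1\cdots y_r$, and the majority of their words has first bit $x_r$.

Thus the table, on seeing the whole play, names one round whose universal move must be justified. Winning records can be recognized in time polynomial in $m$, since $p$ is found by interpolation.

Call a set $K$ of claims *safe* if every winning record has at least $Q/4$ symbols containing a claim outside $K$.

**Lemma 3** *If $\Phi$ is true, then by adaptively inspecting at most $2mQ$ cells of any table one can find a winning record whose claims agree with that table.*

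*If $\Phi$ is false, then an adversary can answer any adaptive sequence of fewer than $m^7/256$ inspections in such a way that the answers form a safe set of claims.*

**Proof:** If $\Phi$ is true, follow a winning strategy of the existential player. After each history $\tau=y_1x_1\cdots y_r$, inspect $C_\tau$ and take the first bit of its majority as $x_r$. The resulting play $p$ satisfies $\varphi$. Inspect $C_p$, and report its contents together with those of the curve for the round that its majority names.

If $\Phi$ is false, fix a winning strategy of the universal player, defined on all histories of odd length. For such a history $\tau$, let $g(\tau)$ be a word whose first bit is the move of this strategy. A play $p$ satisfying $\varphi$ deviates from the strategy in some round; let $g(p)$ be such a round. For other plays $g$ is arbitrary.

The adversary answers from a partial table, initially empty. An empty cell is filled arbitrarily when it is inspected. As soon as a curve $C_\tau$ has $Q/8$ inspected cells, the adversary *marks* $\tau$ and fills all empty cells of $C_\tau$ with $g(\tau)$. Histories reaching this threshold together are marked in any order.

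Apply Lemma 2 with $a=2m$, $b=Q/8$ and $\ell=Q/(16m)$, so that $\ell b/2=m^7/256$. It shows that fewer than $\ell$ histories are ever marked. When $\tau$ is marked, at most $Q/8+2m\ell=Q/4$ cells of $C_\tau$ are already filled. Hence at least $3Q/4$ of its cells receive $g(\tau)$.

Let $K$ be the set of answers given. Consider $Q$ claims, one for each cell of some $C_\tau$, whose majority differs from $g(\tau)$. At least $Q/4$ of them lie outside $K$. For unmarked $\tau$ this holds because fewer than $Q/8$ of these cells were inspected. For marked $\tau$, at least $Q/2$ of the claimed words differ from $g(\tau)$, and at most $Q/4$ of the cells do.

Now take a winning record. If $r\ne g(p)$, this observation applies to its first claims. If $r=g(p)$, then $x_r$ is not the move of the strategy, and it applies to the second claims. □

Next we make records locally checkable. Suppose that in a game $G$ a set $\mathrm{cl}(u,\sigma)$ of claims is attached to each left vertex $u$ and label $\sigma$. For a set $K$ of claims, define $G_K$ by deleting from each $R_e$, where $e=(u,v)$, all pairs $(\sigma,\sigma')$ with $\mathrm{cl}(u,\sigma)\not\subseteq K$.

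**Lemma 4** *In time $m^{O(\log q)}$ one can construct a game $G$ with attached claims such that:*

1. *for every winning record there is a labelling that satisfies all edges and for which each $\mathrm{cl}(u,\sigma_u)$ consists of claims of that record;*
2. *for every safe $K$, the game $G_K$ has value at most $1/q^2$.*

**Proof:** A symbol has $O(\log m)$ bits, so its Hadamard encoding has length polynomial in $m$. Encodings of different symbols differ in half of their bits. Apply the assignment tester to a circuit accepting exactly the symbolwise encodings of winning records. View each constraint on a bit of the encoding of $\omega_a$ as a constraint on the variable $\omega_a$ itself. For each $a$, add an always true constraint on $\omega_a$ alone. Replicate the constraints so that the two kinds each make up half of the list.

Define a game $G^0$ with the constraints on the left and the variables on the right. Join every constraint to all of its variables by exactly $\kappa$ edges, repeating variables if necessary. An edge is satisfied if the left label is a satisfying assignment of the constraint and the right label is the value it gives to the variable. Attach to a left label the claims in the symbols that it assigns. The first property holds for $G^0$.

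Let $K$ be safe, and take any labelling. We may assume that the right labels are legal values, so that they form a record $\omega$ and an assignment to the auxiliary variables. Call a constraint *bad* if it is violated by these values or involves a symbol of $\omega$ with a claim outside $K$.

If $\omega$ differs from some winning record in at most $Q/8$ symbols, then at least $1/8$ of the added constraints are bad. Otherwise its encoding differs from every accepted input in at least $1/16$ of the bits, and at least a fraction $\gamma$ of the tester's constraints are bad. Every bad constraint has an edge that is not satisfied in $G^0_K$. So $G^0_K$ is a projection game of value at most $1-\min(\gamma,1/8)/(2\kappa)$.

Let $G$ be the $h$-fold product of $G^0$, and attach to a tuple the union of the claims of its coordinates. The first property is preserved. Moreover $G_K$ is the $h$-fold product of $G^0_K$, so parallel repetition gives the second property for some $h=O(\log q)$ independent of $K$. □

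From now on $E$ and $\Sigma$ refer to this game. Let $\lambda\ge16$ be the least integer with $2^\lambda\ge\max(\#\Sigma,q)$. Put
$$U=\{1,\dots,q\lambda\}\times\{1,\dots,q\}.$$
We represent each label $\sigma$ by a set $H_\sigma\subseteq U$ of size $q\lambda$, in such a way that two of these sets share at most $3\lambda$ elements.

The sets are chosen one after another as graphs of functions. For the graph $H$ of a random function, the sum of $2^{\#(H\cap H_\sigma)}$ over the earlier sets has expectation at most $2^\lambda(1+1/q)^{q\lambda}<2^{3\lambda}$. Fixing the function values one by one, without increasing the conditional expectation, yields the next set in time polynomial in $\#\Sigma$ and $q$.

Let $M=q^{d+1}$ be the least power of $q$ with
$$M\ge\max\bigl(2\,\#E\,\#U,\ q^4\,\#U,\ m^6\bigr),$$
and put
$$W=M/m^6,\qquad \nu=\lfloor M/(2\,\#E\,\#U)\rfloor.$$
Both $\lambda$ and $\log M$ are $O(\log q\log m)$. A *type* is a non-zero affine function from $\mathrm{GF}(q)^d$ to $\mathrm{GF}(q)$. There are $M-1$ types.

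We can now introduce the attributes. For every cell there are $\log m$ *matrices* of $W\times W$ attributes, one for each bit of its word. A row of a matrix is called a *line of value* $1$, and a column a *line of value* $0$. A line is *full* in an instance if all its attributes have the value of the line. A line in the $k$-th matrix of a cell *contradicts* a claim about that cell if its value differs from the $k$-th bit of the claimed word.

All other attributes are divided over $q$ *levels* with identical layout. Each level contains

- one attribute for each type, called its *marker*;
- $\nu\cdot\mathrm{degree}(v)$ *blocks* for each vertex $v$ of $G$, each block being a copy of $U$;
- $M$ *slots*, described below.

The number of block attributes in a level is $2\nu\,\#E\,\#U$, which lies between $M/2$ and $M$. List them block by block, and assign the $q^d$ points of $\mathrm{GF}(q)^d$ to them cyclically. Each point is used at most $q$ times, and the points within a block are distinct.

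A type *guards* a block attribute if it vanishes at the point of that attribute. Since a type has at most $q^{d-1}$ zeros, it guards at most $M/q$ attributes in each level. A set of block attributes from one level is *wide* if at most $M/q$ types guard none of its elements. Supersets of wide sets are wide.

**Lemma 5** *Every set of at least $q^3$ block attributes from one level is wide.*

*Further, let $Z$ be a subset of a block with $\#Z<\#U/32$, and let $L$ be the set of labels $\sigma$ for which $Z$ contains at least half of $H_\sigma$. Then $\#L<q/8$, and the block has a wide subset $X$ of size at most $8q\lambda$ that avoids $Z$ and meets $H_\sigma$ for every $\sigma\notin L$.*

**Proof:** The values of a uniformly random affine function at distinct points are pairwise independent. Its number of zeros among $n$ distinct points therefore has mean $n/q$ and variance at most $n/q$. By Chebyshev's inequality, it has no zero among them with probability at most $q/n$, and fewer than $n/(2q)$ zeros with probability at most $4q/n$. The first statement follows, because $q^3$ attributes carry at least $q^2$ distinct points.

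The bound on $\#L$ is Lemma 2 with $a=3\lambda$, $b=q\lambda/2$ and $\ell=q/8$.

Let $S$ be the complement of $Z$ in the block, so that $\#S\ge q^2\lambda/2$. Form $X$ by drawing $8q\lambda$ independent uniform elements of $S$. A subset of $S$ of density at least $1/(2q)$ is missed with probability at most $e^{-4\lambda}$. This applies to $H_\sigma\cap S$ for each $\sigma\notin L$. So $X$ misses one of these sets with probability at most $2^\lambda e^{-4\lambda}<1/2$.

At most $4qM/\#S\le M/(2q)$ types guard less than a fraction $1/(2q)$ of $S$. Among the other types, the expected number guarding no element of $X$ is at most $Me^{-4\lambda}$. This number exceeds $M/(2q)$ with probability at most $2qe^{-4\lambda}<1/2$. Hence some $X$ has all the required properties. □

An *objection* consists of an edge $e=(u,v)$, a wide subset $X$ of a block of $u$, a wide subset $X'$ of a block of $v$, and a set $Y$ of at most $q$ lines. We require that $\#X,\#X'\le8q\lambda$, and that for every $(\sigma,\sigma')\in R_e$
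$$X\text{ meets }H_\sigma,\quad\text{or }X'\text{ meets }H_{\sigma'},\quad\text{or a line of }Y\text{ contradicts a claim in }\mathrm{cl}(u,\sigma).\tag{$*$}$$

A *ticket for level $i$* consists of an objection with its blocks in level $i$, together with a type $t_j$ for every level $j\ne i$. The ticket *holds* in an instance if

1. all markers of level $i$ are $0$;
2. in every level $j\ne i$, the marker of $t_j$ is $1$ and all block attributes guarded by $t_j$ are $0$;
3. all attributes of $X\cup X'$ are $1$;
4. all lines of $Y$ are full.

This condition is a conjunction of at most $M+q(1+M/q)+16q\lambda+qW\le3M$ literals.

A block has at most $(eq/8)^{8q\lambda}\le q^{8q\lambda}$ subsets of size at most $8q\lambda$. The number of lines is $2WQ^2\log m<M^2$. Choosing in turn the types, the edge with its two blocks, the lines, and the sets $X$ and $X'$, we find that a level has at most
$$M^{q-1}\cdot M^3\cdot M^{2q}\cdot q^{16q\lambda}\le2^\Lambda$$
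tickets, where
$$\Lambda=4q\log M+16q\lambda\log q=O(q\log^2q\,\log m).$$
From $M\ge q^6\lambda$ we also get $\Lambda\le M$. Give the tickets of each level distinct codes of $\Lambda$ bits.

A slot consists of one attribute called its *flag* and $\Lambda$ attributes forming its *content*. Define the function $f$ as follows:

> $f(s)=1$ if and only if, in some level $i$, some flag is $1$ and the first slot with flag $1$ contains the code of a ticket for level $i$ that holds in $s$.

**Lemma 6** *A decision tree for $f$ can be constructed from $\Phi$ and $q$ in time $m^{O(q\log^2q)}$.*

**Proof:** Visit the levels in order, testing the markers of each until a $1$ is found. If every level has such a marker, output $0$. Otherwise stop at the first level $i$ whose markers are all $0$. By condition 2, no ticket for another level holds.

Search level $i$ for its first flag with value $1$, read the content of that slot, and test the literals of the ticket it encodes. Output $0$ if there is no such flag, if the content is not a code, or as soon as a literal fails. Otherwise output $1$.

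This tree has at most $M^q(M+1)2^\Lambda(3M+1)=2^{O(\Lambda)}$ leaves. The tickets can be listed in time $2^{O(\Lambda)}$ by checking their definition exhaustively. □

**Lemma 7** *If $\Phi$ is true, then $\mathsf{mindepth}(f)\le9M$.*

**Proof:** An instance determines a table as follows. In each matrix, repeatedly test the entry in the first remaining row and the first remaining column. Discard the row if the answer is $0$ and the column if it is $1$. After fewer than $2W$ tests, either all rows or all columns have been discarded. Take the bit to be $0$ in the first case and $1$ in the second. A discarded line is not full, so no full line contradicts a claim that agrees with this table.

Start by applying Lemma 3 to this table. This takes at most $2mQ\cdot\log m\cdot2W\le M$ tests. By Lemma 4 the resulting record determines a labelling $(\sigma_v)$ that satisfies all edges and whose claims agree with the table.

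Next treat each level $j$. In every block of every vertex $v$, test the attributes of $H_{\sigma_v}$. These are at most $M/q$ tests. If fewer than $q^3$ ones are found, also test all attributes of the blocks in which they occur. These are at most $q^3\#U\le M/q$ further tests. Let $O$ be the set of block attributes of level $j$ now known to be $1$. There are two cases.

Suppose that $O$ is not wide. By Lemma 5 it has fewer than $q^3$ elements, so the further tests were made. We show that no ticket for level $j$ holds. Assume one does, and apply $(*)$ to the pair $(\sigma_u,\sigma_v)$ on the edge of its objection. The lines of $Y$ are full, so they contradict no claim of the labelling. Hence $X$ meets $H_{\sigma_u}$ or $X'$ meets $H_{\sigma_v}$. By condition 3 a one was found in the corresponding block, so that whole block was tested. Then $O$ contains $X$ or $X'$ and is wide, a contradiction.

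Suppose that $O$ is wide. In level $j$, test the markers of the at most $M/q$ types that guard no element of $O$. If one of them is $1$, no ticket for level $j$ holds, by condition 1. If all of them are $0$, no ticket for any other level holds, by condition 2.

Thus at most $3M/q$ tests exclude either level $j$ or all other levels. After at most $3M$ tests for the $q$ levels together, at most one level remains. For that level, test the flags, one content and the literals of one ticket. This takes at most $M+\Lambda+3M\le5M$ tests and determines $f$. The total is at most $9M$. □

**Lemma 8** *If $\Phi$ is false, then $\mathsf{mindepth}(f)\ge qM/256$.*

**Proof:** Take a tree of depth less than $qM/256$ in which no path tests an attribute twice. We follow one of its paths by answering the tests as follows.

- Block attributes, flags and contents get the answer $0$.
- A marker gets the answer $0$, unless it is the last untested marker of its level, in which case it gets $1$.
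- The first $W-1$ tests in the matrices of a cell get the answer $0$. At the $W$-th test we first *inspect* the cell, obtaining a word from the adversary of Lemma 3. For each $k$ we fix all unanswered attributes of the $k$-th matrix to the $k$-th bit of that word, and we answer accordingly from then on.

Fewer than $qM/(256W)\le m^7/256$ cells are inspected. So the set $K$ of the adversary's answers is safe. A matrix with fewer than $W$ answered attributes has an untouched row and an untouched column. Consequently each matrix of an inspected cell has a full line whose value is the corresponding bit. For an uninspected cell we can still arrange the same with any word we like.

Setting all flags to $0$ gives an instance on this path with $f=0$. We construct another with $f=1$.

Choose a level $i$ with fewer than $M/256$ tested attributes. Call one of its blocks *light* if fewer than $\#U/32$ of its attributes were tested. Fewer than $M/(8\,\#U)\le\nu\,\#E/2$ blocks are not light. So the degrees of the vertices without a light block add up to less than $\#E/2$, and more than half of the edges have light blocks at both ends.

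For each vertex $v$ that has a light block, fix one. Apply Lemma 5 to its set of tested attributes, obtaining a list $L_v$ of fewer than $q/8$ labels and a wide set $X_v$.

Among the edges with light blocks at both ends there is an edge $e=(u,v)$ such that
$$\mathrm{cl}(u,\sigma)\not\subseteq K\quad\text{for all }(\sigma,\sigma')\in R_e\cap(L_u\times L_v).\tag{$**$}$$
Otherwise, choosing labels uniformly from the non-empty lists would satisfy an expected fraction of more than $\frac12(8/q)^2$ of the edges of $G_K$, contrary to Lemma 4.

For each $\sigma\in L_u$ with $\mathrm{cl}(u,\sigma)\not\subseteq K$, select one of its claims outside $K$. A selected claim about an inspected cell differs from the word of that cell. Fewer than $m$ claims are selected, so we can give each uninspected cell a word different from all selected claims about it. Complete the matrices accordingly. Every selected claim is now contradicted by a full line. Let $Y$ contain one such line for each of them.

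Then $(e,X_u,X_v,Y)$ is an objection. Indeed, let $(\sigma,\sigma')\in R_e$. If $\sigma\notin L_u$, then $X_u$ meets $H_\sigma$. If $\sigma'\notin L_v$, then $X_v$ meets $H_{\sigma'}$. In the remaining case a line of $Y$ contradicts a claim in $\mathrm{cl}(u,\sigma)$, by $(**)$.

The attributes of $X_u\cup X_v$ are untested. Set them to $1$, and all other block attributes to $0$. No marker of level $i$ was answered with $1$, so we can set all of them to $0$. Every other level $j$ has a marker that was answered with $1$ or is still untested. Give it the value $1$, and let $t_j$ be its type. We now have a ticket for level $i$ that holds.

Finally, some slot of level $i$ is entirely untested. Write the code of the ticket into it, set its flag to $1$, and set all other flags to $0$. Any completion of these values follows our path and has $f=1$. Hence the tree does not compute $f$. □

**Theorem 9** *Let a function $f$ be given by a decision tree with $N$ leaves.*

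1. *Deciding whether $\mathsf{mindepth}(f)\le k$ for a given $k$ is PSPACE-complete. For every constant $c\ge1$ it is PSPACE-hard to distinguish $\mathsf{mindepth}(f)\le k$ from $\mathsf{mindepth}(f)>ck$.*
2. *Ratio $\log N$ can be achieved in polynomial time.*
3. *If ratio $(\log N)^{1-\varepsilon}$ can be achieved in polynomial time for some $0<\varepsilon<1$, then every problem in PSPACE can be solved in time $2^{(\log n)^{O(1)}}$ on inputs of length $n$.*
4. *If ratio $o(\log N/(\log\log N)^3)$ can be achieved in polynomial time, then every problem in PSPACE can be solved in time $O(2^{n^\delta})$ for every $\delta>0$.*

**Proof:** Part 2 is Lemma 1. For non-constant $f$,
$$\mathsf{mindepth}(f)=1+\min_x\max_{b\in\{0,1\}}\mathsf{mindepth}(f|_{x=b}),$$
where $x$ ranges over the attributes not yet fixed. This recursion can be evaluated in polynomial space.

Deciding the truth of quantified Boolean formulas is PSPACE-complete [20]. After adding dummy variables, a prenex formula has the shape of $\Phi$, with $m$ a power of two that is linear in its length. Lemma 6 then gives a tree with
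$$\log N=O(q\log^2q\,\log m).$$
By Lemmas 7 and 8, its minimal depth is at most $9M$ if $\Phi$ is true and at least $qM/256$ if $\Phi$ is false. So any ratio below $q/2304$ decides $\Phi$. In each choice of $q$ below, $64\le q\le m$ holds for all sufficiently large $m$.

For part 1, take a constant power of two $q>2304c$ and $k=9M$. The reduction runs in polynomial time.

For part 3, round $(\log m)^{2/\varepsilon}$ up to a power of two $q$. Then $\log N=O(q^{1+\varepsilon/2}\log^2q)$, so $(\log N)^{1-\varepsilon}=o(q)$. The reduction and the assumed algorithm together take time $2^{(\log m)^{O(1)}}$.

For part 4, fix $0<\beta<1$ and round $m^\beta$ up to a power of two $q$. Then $\log N=O(q\log^3q)$, so the assumed ratio is $o(q)$, and $\Phi$ is decided in time $2^{O(m^\beta\log^3m)}$. Since $\beta$ can be arbitrarily small, the statement follows. □

## 4 Concluding remarks

The two basic ways of optimizing a given decision tree differ sharply: minimizing size is NP-complete, whereas minimizing depth is PSPACE-complete, even approximately. In particular, an oracle for satisfiability does not give a constant ratio for depth unless $\mathrm{PSPACE}=\mathrm{P}^{\mathrm{NP}}$. Decision trees convert in polynomial time into DNF formulas, CNF formulas and read-once BDDs, so the hardness carries over to these representations.

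The theorem also limits how concisely a nearly optimal order of testing can be described. The proof of Lemma 1 chooses each next test in polynomial time and loses a factor $\log N$. Suppose that every decision tree had a strategy losing only a constant factor, with the next test or the final answer computed by a circuit of size polynomial in the tree. One could guess this circuit and verify it on all instances, and Theorem 9 would give $\mathrm{PSPACE}=\Sigma_2^p$.

Two questions remain. A factor $(\log\log N)^3$ separates parts 2 and 4 of Theorem 9, and we do not know the exact threshold. Also, our function uses both values of many attributes, and we do not know whether the problem stays PSPACE-hard for trees computing monotone functions.
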